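\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\lb}{\boldsymbol{\lambda}}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\title{Identifiability of Hidden Markov Nonlinear ICA:\\
A Short Proof by Marginalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear Independent Component Analysis (ICA) becomes identifiable when a
hidden Markov chain modulates the distributions of the components. H\"alv\"a
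and Hyv\"arinen derived this theorem from the identifiability of nonparametric
hidden Markov models, which in turn rests on the uniqueness of tensor
decompositions. We give a direct proof, under the same assumptions, that uses
neither result. Two models that agree on three consecutive observations supply
two bases of one space of measures. We write down the change of basis, take its
marginal, and substitute the marginal back. This matches the emission
distributions, and their likelihood ratios then give the sufficient statistics.
The proof needs no discretization, eigenvalues or derivatives. We also deduce
that Gaussian components are determined up to order, scale and shift.
\end{abstract}

\section{INTRODUCTION}

Nonlinear ICA aims to recover independent components from an unknown invertible
mixture of them. This is impossible for i.i.d.\ data \citep{HP99}, but becomes
possible when the distributions of the components change with an observed
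variable, such as the index of a time segment \citep{HM16,HST19,KKMH20}.
\citet{HH20} showed that this variable may be unobserved, provided that it is a
Markov chain. Their main result, Theorem~2 of their paper, says that the data
then determine the sufficient statistics of the components up to an invertible
affine map.

The hard part of that theorem is to find the distribution of the data in each
hidden state. For this, H\"alv\"a and Hyv\"arinen cite \citet{GCR16}, who apply
a theorem of \citet{AMR09}, who reduce the problem to the uniqueness theorem of
\citet{K77} for three-way arrays. A reader who wants the whole argument must
therefore follow four papers. Shorter routes are known, but they too pass to
finite arrays and then establish the uniqueness of a decomposition.

In this paper we prove the full theorem in about a page, without citing any
identifiability or uniqueness result. The proof uses the fact that a product of
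probability measures has its factors as marginals. A linear relation among
product measures therefore yields a second relation, among their factors, with
the \emph{same coefficients}. Comparing the two relations identifies the
states.

\section{BACKGROUND}

We review the two lines of work that meet in the theorem, and indicate what we
take from each. No result quoted in this section is used in the proofs.

\subsection{IDENTIFIABILITY PROOFS IN NONLINEAR ICA}

Suppose that the components follow an exponential family whose parameters depend
on an observed label. In the likelihood ratio of two labels, the base measure
and the Jacobian of the mixing cancel, so the log-ratio is affine in the
sufficient statistics. With enough labels, one can solve for the statistics.
This argument is due to \citet{HM16} and was developed by \citet{HST19} and
\citet{KKMH20}. It is the last step of the proof of \citet{HH20}, and of ours.

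\subsection{IDENTIFIABILITY PROOFS FOR HIDDEN MARKOV MODELS}

Three consecutive observations of a hidden Markov model (HMM) are independent
given the middle state, so their law is a mixture of products. We know of three
established ways to show that such a decomposition is unique.

The first bins the observations and applies Kruskal's theorem
\citep{AMR09,GCR16,AHL16}. It remains in use \citep{SPM26}, and Kruskal's
theorem has received several new proofs \citep{R10,BSS26,BL26}.

The second is simultaneous diagonalization, which goes back to Jennrich
\citep[see][]{H70} and was applied to Markov models by \citet{C96} and
\citet{AHK12}. It gives the simplest earlier proof for nonparametric HMMs that
we know, that of \citet{BJR16}. They project the densities on a finite basis,
whiten the resulting array by a singular value decomposition of its two-way
marginal, and invoke the uniqueness of joint eigenvalues. For finite arrays,
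\citet[Lemma~1 and Corollary~2]{R10} gives a self-contained version based on
simultaneous eigenspaces.

The third determines the matrices of rank one in the linear span of the slices
of the array \citep{JS04,KZ12}. In a related setting, \citet{KHY26} use
Sylvester's rank inequality to decide which affine combinations of mixture
components have independent coordinates.

Our proof is closest to the third approach, from which we take the idea of
studying the span of the slices. Like \citet{BJR16}, we also exploit a marginal
distribution. Our contribution is the substitution in Step~2 below, which takes
the place of both the rank argument and the spectral argument.

\section{MODEL DEFINITION}\label{sec:model}

We recall the model of \citet{HH20}. The hidden state $c^{(t)}$ is a stationary
Markov chain on $\{0,\dots,C-1\}$ with transition matrix $\A$ and initial
distribution $\pi$. Given the chain, the vectors $\s^{(t)}\in\R^N$ are
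independent over time. When $c^{(t)}=k$, the vector $\s^{(t)}$ has density
\begin{equation}\label{eq:source}
 p_k(\s)=\frac{\prod_{i=1}^N h(s_i)}{Z(\lb_k)}
 \exp\langle\lb_k,\T(\s)\rangle ,
 \qquad \T(\s)=(\T_1(s_1),\dots,\T_N(s_N))\in\R^{NV}.
\end{equation}
We observe $\x^{(t)}=\f(\s^{(t)})$, where $\f$ is a bijection with inverse
$\g$. All maps and sets are understood to be Borel measurable.

The exponential families are minimal, meaning that no nontrivial linear
combination of the $V$ entries of $\T_i$ is constant almost everywhere for
$h(s_i)\,ds_i$. The same then holds for the $NV$ entries of $\T$. Indeed, if
$\sum_i\langle\mathbf a_i,\T_i(s_i)\rangle$ is almost surely constant, then so
is each term, as one sees by fixing the other coordinates.

Let $\mu_k$ be the emission distribution, that is, the law of $\x^{(t)}$ given
$c^{(t)}=k$. Since $\s=\g(\x)$, the measure $\mu_k$ has density
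$(p_k/p_l)\circ\g$ with respect to $\mu_l$. Thus
\begin{equation}\label{eq:ratio}
 \log\frac{d\mu_k}{d\mu_l}(\x)
 =\langle\lb_k-\lb_l,\T(\g(\x))\rangle+\log\frac{Z(\lb_l)}{Z(\lb_k)} .
\end{equation}
In particular, every $\mu_k$ has the same null sets as the law of $\x^{(t)}$.
``Almost every $\x$'' refers to these null sets.

\section{IDENTIFIABILITY THEORY}

We first fix the notion of identifiability and prove the general theorem. We
then specialize to Gaussian components.

\subsection{DEFINITIONS}

\begin{Definition}
A \emph{competing model} is a model with $C$ states, the same $h$ and $\T$, and
parameters $(\hat\pi,\hat\A,\hat\lb,\hat\f)$, which gives
$(\x^{(1)},\x^{(2)},\x^{(3)})$ the same law as the true model. Its mixing
function is a bijection with inverse $\hat\g$. Its initial distribution,
transition matrix and natural parameters are unrestricted.
\end{Definition}

\begin{Definition}[\citealp{KKMH20,HH20}]
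The parameters $(\f,\lb)$ are \emph{$\sim_W$ identifiable} if, for every
competing model, there are an invertible $NV\times NV$ matrix $\W$ and a vector
$\mathbf b$ such that
\begin{equation}\label{eq:goal}
 \T(\g(\x))=\W\,\T(\hat\g(\x))+\mathbf b\qquad\text{for almost every }\x .
\end{equation}
\end{Definition}

The original proof also requires three observations, and agreement on a longer
sequence implies agreement on the first three. If $\T$, $\g$ and $\hat\g$ are
continuous, then \eqref{eq:goal} holds at every point of the support of the
data.

\subsection{GENERAL RESULT}

We use the following fact from linear algebra twice.

\begin{Lemma}\label{lem}
If $u_1,\dots,u_m$ are linearly independent vectors and
$u_k=\sum_{j=1}^m M_{kj}v_j$ for all $k$, then the square matrix $\mathbf M$ is
invertible.
\end{Lemma}
\begin{proof}
A linear relation among the rows of $\mathbf M$ would be a linear relation among
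the $u_k$.
\end{proof}

\begin{Theorem}[{\citealp[Theorem~2]{HH20}}]\label{thm:main}
In the model of Section~\ref{sec:model}, suppose that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item\label{a1} $\A$ is invertible and irreducible;
\item\label{a2} $C$ is known and $C\ge NV+1$;
\item\label{a3} for some numbering of the states, the matrix $\mathbf L$ with
rows $(\lb_k-\lb_0)^\top$, $k=1,\dots,NV$, is invertible;
\item\label{a4} $\mu_0,\dots,\mu_{C-1}$ are linearly independent;
\item\label{a5} $\f$ is a bijection.
\end{enumerate}
Then $(\f,\lb)$ is $\sim_W$ identifiable.
\end{Theorem}

\begin{proof}
Define the measures
\[
 \alpha_k=\sum_l\pi_lA_{lk}\,\mu_l ,\qquad \nu_k=\sum_lA_{kl}\,\mu_l ,
\]
and write $\hat\mu_j,\hat\alpha_j,\hat\nu_j$ for their counterparts in a
competing model. The stationary distribution of an irreducible chain is
positive, so $\operatorname{diag}(\pi)\A$ and $\A$ are both invertible. By
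\ref{a4}, the $\alpha_k$ are therefore linearly independent, and so are the
$\nu_k$.

\medskip\noindent\emph{Step 1: change of basis.}
Fix a set $B$. In each model, compute the measure
$\Pr(\x^{(1)}\in B,\ (\x^{(2)},\x^{(3)})\in\cdot\,)$ by summing over the value
of $c^{(2)}$. This gives
\begin{equation}\label{eq:slices}
 \sum_k\alpha_k(B)\;\mu_k\otimes\nu_k
 =\sum_j\hat\alpha_j(B)\;\hat\mu_j\otimes\hat\nu_j .
\end{equation}
As $B$ varies, the vectors $(\alpha_k(B))_k$ span $\R^C$, because a vector
orthogonal to all of them is a linear relation among the $\alpha_k$. Hence each
$\mu_k\otimes\nu_k$ is a linear combination of the $\hat\mu_j\otimes\hat\nu_j$.
The $\mu_k\otimes\nu_k$ are linearly independent, because their second marginals
$\nu_k$ are. By Lemma~\ref{lem} we can invert these linear combinations: for an
invertible matrix $\mathbf S$,
\begin{equation}\label{eq:basis}
 \hat\mu_j\otimes\hat\nu_j=\sum_kS_{jk}\;\mu_k\otimes\nu_k .
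\end{equation}

\noindent\emph{Step 2: marginalization.}
The second marginal of \eqref{eq:basis} is $\hat\nu_j=\sum_kS_{jk}\nu_k$.
Substituting this into the left side of \eqref{eq:basis} gives, for every set
$B$,
\[
 \sum_kS_{jk}\,\bigl(\hat\mu_j(B)-\mu_k(B)\bigr)\,\nu_k=0 .
\]
Since the $\nu_k$ are linearly independent,
\begin{equation}\label{eq:match}
 S_{jk}\ne0\quad\Longrightarrow\quad\hat\mu_j=\mu_k .
\end{equation}
No column of $\mathbf S$ is zero, so for every $k$ there is a state $\sigma(k)$
with $\hat\mu_{\sigma(k)}=\mu_k$.

\medskip\noindent\emph{Step 3: likelihood ratios.}
We now have $d\mu_k/d\mu_0=d\hat\mu_{\sigma(k)}/d\hat\mu_{\sigma(0)}$ almost
everywhere. Apply \eqref{eq:ratio} to both sides for $k=1,\dots,NV$, to obtain
\[
 \mathbf L\,\T(\g(\x))=\hat{\mathbf L}\,\T(\hat\g(\x))+\boldsymbol\beta ,
\]
where $\hat{\mathbf L}$ has rows
$(\hat\lb_{\sigma(k)}-\hat\lb_{\sigma(0)})^\top$ and $\boldsymbol\beta$ is
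constant. By \ref{a3}, this gives \eqref{eq:goal} with
$\W=\mathbf L^{-1}\hat{\mathbf L}$ and
$\mathbf b=\mathbf L^{-1}\boldsymbol\beta$. By minimality, the entries of
$\T\circ\g$ are linearly independent in the space of functions modulo almost
everywhere constant functions. Lemma~\ref{lem}, applied in that space, shows
that $\W$ is invertible.
\end{proof}

\subsubsection{Comments on the proof and the assumptions}

\paragraph{Comparison with earlier proofs.}
Steps 1 and 2 replace everything that the original proof imports. They also
remove each stage of the diagonalization proof. The calculation is done on the
measures themselves, so there is no reduction to finite arrays and no passage
back. Nothing is whitened or diagonalized, since \eqref{eq:match} comes from
comparing coefficients. The matrix $\mathbf S$ does not depend on $B$, so there
are no labelings to reconcile across bins or basis functions. Finally,
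\eqref{eq:match} is an equality of measures, so no scale factors remain to be
fixed, as they would after a rank-one argument.

\paragraph{The transition matrix.}
The original proof identifies $\A$ along the way, and so does ours. The $\mu_k$
are distinct, so $\sigma$ is a permutation. Renumber the competing states to make
it the identity. Then $\mathbf S$ is diagonal by \eqref{eq:match}, and comparing
total masses in \eqref{eq:basis} gives $\mathbf S=\mathbf I$. Hence
$\hat\nu_k=\nu_k$, and \ref{a4} gives $\hat\A=\A$. Steps 1 and 2 do not use the
form of the emission distributions, so this also reproves the theorem of
\citet{GCR16}.

\paragraph{The initial distribution.}
Stationarity was used only to make $\pi$ positive. An arbitrary $\pi$ is allowed
if the two models agree on $C+2$ observations. In each model, average the laws
of $(\x^{(t)},\x^{(t+1)},\x^{(t+2)})$ over $t=1,\dots,C$. This changes only the
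initial distributions, and it replaces $\pi$ by
$C^{-1}\sum_{t=0}^{C-1}\pi\A^t$, which is positive by irreducibility.
Aperiodicity is not needed in either case.

\paragraph{Densities.}
One may instead read \ref{a4} and the equality of the two likelihoods as
pointwise statements about densities. The same proof then applies, with
evaluation at a point in place of evaluation on $B$. It gives \eqref{eq:goal} at
every $\x$ where the emission densities are positive.

\subsection{THE CASE OF GAUSSIAN COMPONENTS}

Now let $h$ be constant and $\T_i(s_i)=(s_i,s_i^2)$. Theorems 3 and 4 of
\citet{HH20} verify \ref{a4} in this case and sharpen the conclusion. To keep
the whole theory self-contained, we prove both in Appendix~\ref{app}. The first
is a classical result of \citet{YS68}.

\begin{Theorem}\label{thm:ind}
If the components are Gaussian and $\lb_0,\dots,\lb_{C-1}$ are distinct, then
\ref{a4} holds. In particular, it holds if the states have distinct mean
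vectors.
\end{Theorem}

\begin{Theorem}\label{thm:gauss}
Suppose that the components are Gaussian, that the $\lb_k$ are distinct, and
that \ref{a1}, \ref{a2}, \ref{a3} and \ref{a5} hold. Then for every competing
model there are a permutation $\tau$ and constants $a_i\ne0$ and $d_i$ such that
\[
 g_i(\x)=a_i\,\hat g_{\tau(i)}(\x)+d_i
 \qquad\text{for $i=1,\dots,N$ and almost every $\x$.}
\]
\end{Theorem}

\citet{HH20} also assume that $\f$ has second-order cross derivatives, in order
to apply a theorem of \citet{KKMH20}. We instead compare polynomial coefficients
directly, essentially as \citet{SRK20} do, and this needs no derivatives.

\section{CONCLUSION}

We proved the identifiability of Hidden Markov Nonlinear ICA from a change of
basis, one marginalization and the usual likelihood ratio argument. The proof
shows what each of the three observations contributes. Varying the first reveals
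the span of the state-conditional laws of the other two. The third has linearly
independent laws across the states, which lets us compare coefficients. Those
coefficients identify the laws of the second, whose ratios contain the
independent components.

\appendix
\section{Proofs for Gaussian components}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
Suppose that $\sum_{k\in K}w_k\mu_k=0$, where $K$ is nonempty and every $w_k$ is
nonzero. Put $q_k(\s)=\langle\lb_k,\T(\s)\rangle$. Mapping the relation through
$\g$ gives $\sum_{k\in K}w_kp_k=0$ almost everywhere, so by continuity
\begin{equation}\label{eq:relation}
 \sum_{k\in K}\frac{w_k}{Z(\lb_k)}\,e^{q_k(\s)}=0
 \qquad\text{for all }\s\in\R^N .
\end{equation}
The $q_k$ are distinct polynomials, so the product of their pairwise differences
is nonzero at some point $\mathbf u$. For $k\ne l$, the polynomial
$t\mapsto q_k(t\mathbf u)-q_l(t\mathbf u)$ vanishes at $t=0$ but not at $t=1$,
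and therefore tends to $+\infty$ or $-\infty$ as $t\to\infty$. Hence there is an
$m\in K$ with $q_k(t\mathbf u)-q_m(t\mathbf u)\to-\infty$ for every other
$k\in K$. Set $\s=t\mathbf u$ in \eqref{eq:relation}, divide by
$e^{q_m(t\mathbf u)}$, and let $t\to\infty$. This gives $w_m=0$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By Theorem~\ref{thm:ind}, Theorem~\ref{thm:main} applies. Draw $\x$ from
$\mu_0=\hat\mu_{\sigma(0)}$. Then $\s=\g(\x)$ and $\z=\hat\g(\x)$ are both
nondegenerate Gaussian vectors. By \eqref{eq:goal}, almost surely
\[
 s_i=Q_i(\z),\qquad s_i^2=R_i(\z),
\]
where $Q_i$ and $R_i$ are linear combinations of $1$, the $z_j$ and the $z_j^2$.
Since $\z$ has a positive density, $Q_i^2=R_i$ as polynomials. Comparing degrees
shows that $Q_i$ is affine, say $Q_i(\z)=\sum_jM_{ij}z_j+d_i$. For $j\ne l$,
comparing the coefficients of $z_jz_l$ gives $M_{ij}M_{il}=0$. Thus each row of
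$\mathbf M$ has at most one nonzero entry. The matrix $\mathbf M$ is invertible,
because $\s=\mathbf M\z+\mathbf d$ has an invertible covariance matrix. It is
therefore a permutation matrix with its rows multiplied by nonzero constants,
which is the claim.
\end{proof}

\end{document}
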